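# Constrained Linear Quadratic Regulators of Fixed Order Are Universal on Affine Slices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The continuous time infinite horizon linear quadratic regulator with input constraints is examined on compact convex subsets of $d$-dimensional affine subspaces that miss the origin. With one input confined to $[-1,1]$ and a suitably chosen stable plant, $d+8$ states suffice for the optimal feedback to approximate any continuous function into $[-1,1]$. With $d+13$ states, the uniform limits of value functions are exactly the squares of nonnegative continuous convex functions. The number of states does not depend on the accuracy. For general convex constraint sets, the restrictions of value functions are characterized exactly. As a consequence, for $14$ or more states no semialgebraic formula in the data and the state approximates the value function within a constant factor.**

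***Index Terms*—Input constraints, inverse optimal control, Kronecker's theorem, linear-quadratic regulator, universal approximation.**

## I. Introduction

For the continuous time linear quadratic regulator with control constraints ($\mathcal{CLQR}$), Goebel and Subbotin [1] showed that the value function is strongly convex, and that its gradient and the optimal feedback are locally Lipschitz; see also [2]. They also gave an example in which the piecewise quadratic structure known from discrete time [3] is lost. This leaves open what other structure the solution has. One might expect a good deal, since with one saturated input and a fixed number of states the problem has only finitely many parameters.

We show that very little structure remains on affine subspaces of bounded codimension. On a compact convex part of a $d$-dimensional affine subspace missing the origin, the feedback of a saturated single-input regulator with $d+8$ states can be uniformly close to any continuous function into $[-1,1]$ (Theorem 3.1). With $d+13$ states, the value function can be uniformly close to any continuous function with a convex square root, and to no other (Theorem 3.2). If general convex constraint sets are allowed, the restrictions of value functions are exactly the positive functions with a Lipschitz gradient and a strongly convex square root. Any Lipschitz map can be prescribed at the same time as a block of the feedback (Theorem 3.4).

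Inverse questions in optimal control go back to [4]. In the nonlinear theory, the cost is designed to fit a given Lyapunov function [5]. Every continuous feedback can be obtained from a parametric convex program [6], and every continuous piecewise affine one from a parametric linear or quadratic program [7], [8]. In these works the target is stored in the cost or in the constraints. Theorem 3.4 is of this kind, and its use of an extra coordinate resembles the convex liftings of [8]. In Theorems 3.1 and 3.2, by contrast, the cost is quadratic, the only constraint is $|u|\le1$, and the order is fixed. Discrete time value functions with infinitely many affine pieces appear in [9], but we know of no earlier density theorem for regulators of fixed order.

Dense families with finitely many parameters are known in analysis [10] and for neural networks [11], [12]. From [12] we borrow the idea of storing a table of values in one frequency by Kronecker's theorem, as well as the argument for rational independence in Lemma 2.3. The first step in the proof of Theorem 3.1 is a standard density argument for ridge functions [13]. The new task is to make an optimal control problem read such a table.

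The plants we construct depend on the target and on the accuracy, and we do not bound their frequencies or gains. At least $d+1$ states are always needed, so the orders are optimal up to additive constants. We do not claim that $8$ and $13$ are the smallest constants.

## II. Preliminaries and Slices

The problem $\mathcal{CLQR}$ is to minimize
$$\frac12\int_0^\infty y^TQy+u^TRu\;dt \tag{1}$$
over controls $u$, subject to
$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n,\qquad y=Cx,\qquad u(t)\in U. \tag{2}$$
The infimum is denoted by $V(x_0)$. A process of finite cost is called feasible. The conditions of [1] are part of the meaning of $\mathcal{CLQR}$ throughout.

*Assumption 2.1 (Standing Assumption):* $Q$ and $R$ are symmetric and positive definite, $(A,B)$ is controllable, $(A,C)$ is observable, and $U$ is closed and convex with $0\in\operatorname{int}U$.

We use the following facts from [1, Sec. II, Th. 3.1, Cor. 3.5, Th. 3.8, Th. 3.9]. Feasible trajectories converge to $0$. The function $V$ is positive definite, and $\nabla V$ is locally Lipschitz on the open set $\operatorname{dom}V$. The optimal feedback $F(x)$ is the minimizer of $\frac12u^TRu+\nabla V(x)^TBu$ over $U$.

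We call a problem *saturated* if the input is scalar and $U=[-1,1]$. Let $\sigma$ be the projection of $\mathbb R$ onto $[-1,1]$. For a saturated problem with $R=1$, the optimal process satisfies
$$u=\sigma(B^Tp),\qquad \dot p=-A^Tp+C^TQCx,\qquad p=-\nabla V(x),\qquad p(t)\to0. \tag{3}$$

Fix $d\ge1$ and a compact convex set $D\subset\mathbb R^d$ with nonempty interior. A *slice* is an injective affine map $\iota:\mathbb R^d\to\mathbb R^n$ with $0\notin\iota(\mathbb R^d)$ and $\iota(D)\subset\operatorname{dom}V$. A linear change of state coordinates turns any slice into $\xi\mapsto(\xi,1,0,\dots,0)$. A function $g$ is strongly convex if $g-c|\cdot|^2$ is convex for some $c>0$. We write $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the norm of $L^2[0,\infty)$.

One elementary property has to be added to those listed in [1].

*Lemma 2.2 (Square Root):* For every $\mathcal{CLQR}$ and every slice, $\sqrt{V\circ\iota}$ is strongly convex on $D$.

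*Proof:* Let $V_u(x)=\frac12x^TPx$ be the unconstrained value function. By the Riccati equation, a feasible process has cost
$$V_u(x_0)+\tfrac12\|R^{1/2}(u+R^{-1}B^TPx)\|^2 .$$
Feasible processes form a convex set. Hence $V\circ\iota=a^2+g^2$, where $a=\sqrt{V_u\circ\iota}$ and $g\ge0$ is convex, being a partial infimum of a seminorm.

Since $\iota$ is a slice, $a(\xi)=(|S\xi-v|^2+c)^{1/2}$ with $S$ invertible and $c>0$. So $a$ is strongly convex on $D$. With $\alpha_0=\min_Da/\sqrt{a^2+g^2}>0$, we have
$$\sqrt{a^2+g^2}=\max_{\alpha_0\le\alpha\le1}\left(\alpha a+\sqrt{1-\alpha^2}\,g\right).$$
The functions under the maximum are strongly convex with a common constant. ■

Kronecker's theorem [14, Th. 444] states that if $t_1,\dots,t_N$ are linearly independent over $\mathbb Q$, then there are arbitrarily large $\omega$ for which $\omega t_1,\dots,\omega t_N$ are as close as desired, modulo $2\pi$, to any prescribed angles. We need infinitely many such times to be the zeros of one fixed signal.

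*Lemma 2.3 (Independent Zeros):* There is $\beta\in(0,1/10)$ such that $\psi(t)=\sin t-\beta e^{-t}$ has the following properties on $[0,\infty)$.

a) Its zeros $0<\tau_0<\tau_1<\cdots$ satisfy $\tau_j=j\pi+O(e^{-j\pi})$, $|\psi'(\tau_j)|\ge1/2$, and $|\psi'(\tau_j)|\to1$.

b) If $|\psi(t)|\le1/3$, then $|t-\tau_j|\le2|\psi(t)|$ for some $j$.

c) The numbers $\tau_j$ are linearly independent over $\mathbb Q$.

*Proof:* For $t\ge0$, we have $|\psi'|>1/2$ on the intervals $|t-j\pi|\le1/2$, and $|\psi|>1/3$ outside them. Let $\Theta$ be the inverse of $\tau\mapsto e^\tau\sin\tau$ on $[-1/2,1/2]$. It is analytic on an interval containing $[-1/10,1/10]$. The zeros of $\psi$ are
$$\tau_j=j\pi+\Theta(\beta r^j),\qquad r=-e^{-\pi}.$$
This gives a) and b) for every $\beta\in(0,1/10)$.

The function $\Theta$ is not a polynomial, since otherwise $\Theta(e^\tau\sin\tau)=\tau$ would hold at both $0$ and $\pi$. So infinitely many of its Taylor coefficients $\Theta_k$ are nonzero. Let $(m_j)$ be a nonzero, finitely supported integer sequence. For $k\ge1$, the $k$th Taylor coefficient of $\beta\mapsto\sum m_j\tau_j$ is $\Theta_k\sum m_jr^{jk}$, and the last sum is nonzero for large $k$. This analytic function therefore has at most countably many zeros. Excluding them for all $(m_j)$ yields c). ■

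We fix this $\psi$. Note that $\psi^2$ is a combination of six exponentials, with exponents
$$0,\quad\pm2\mathrm i,\quad-1\pm\mathrm i,\quad-2. \tag{4}$$

## III. Main Results

Both constructions for saturated problems use a signal of the form $\ell(t,\xi)-M\psi(t)^2$, with $\ell$ affine in $\xi$. For large $M$, it can be positive only in short windows around the zeros of $\psi$. Kronecker's theorem lets us prescribe $\ell$ separately in as many windows as we like, without adding states. In the first theorem, the feedback adds up the contributions of the windows.

*Theorem 3.1 (Universality of the Feedback):* Let $n\ge d+8$, let $h:D\to\mathbb R$ be continuous, and let $\varepsilon>0$. There is a saturated $\mathcal{CLQR}$ with $n$ states, $A$ Hurwitz and $R=1$, and there is a slice $\iota$, such that
$$\left|-B^T\nabla V(\iota(\xi))-h(\xi)\right|<\varepsilon\qquad\text{for all }\xi\in D.$$
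In particular, $|F\circ\iota-h|<\varepsilon$ on $D$ if $|h|\le1$.

*Proof:* It suffices to obtain the error $3\varepsilon$.

*Step 1: Ridge functions.* Choose $\lambda_1,\dots,\lambda_d\in(0,1)$ linearly independent over $\mathbb Q$, and put $a(t)=(e^{-\lambda_kt}-1)_{k=1}^d$. We claim that the functions $(a(s)^T\xi+b)_+^{1/2}$, with $s>0$ and $b\in\mathbb R$, span a dense subspace of $C(D)$.

Suppose that a finite signed measure $\mu$ annihilates them. Multiplying by $e^{-zb}$, $z>0$, and integrating over $b\in\mathbb R$ gives $\int e^{za(s)^T\xi}d\mu=0$. Expanding in $z$ shows that each polynomial $v\mapsto\int(v^T\xi)^m d\mu$ vanishes on the curve $a(\cdot)$. Distinct monomials in the $e^{-\lambda_ks}$ are distinct exponentials, so these polynomials vanish identically. Thus all moments of $\mu$ vanish, and $\mu=0$. The claim follows.

Taking rational coefficients and repeating terms, we find $\kappa>0$, signs $\epsilon_l$, and numbers $s_l>0$ and $b_l$ such that
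$$\Big|h(\xi)-\kappa\sum_{l=1}^N\epsilon_le^{-s_l}(a(s_l)^T\xi+b_l)_+^{1/2}\Big|<\varepsilon\qquad\text{on }D. \tag{5}$$

*Step 2: Storing the sum in one frequency.* Take $\Gamma$ larger than all $|b_l|$ and than $\sup_{t\ge0,\,\xi\in D}|a(t)^T\xi|$. Choose angles $\theta_l$ with $\Gamma\sin\theta_l=b_l$ and $\operatorname{sign}\cos\theta_l=\epsilon_l$. Fix $\Gamma$ so large that (5) still holds with $\cos\theta_l$ in place of $\epsilon_l$.

For $\Omega>1$, let $\psi_\Omega(t)=\psi(\tau_0+\Omega t)/\Omega$. Its zeros in $[0,\infty)$ are $t_j=(\tau_j-\tau_0)/\Omega$. Here $t_0=0$, and the other $t_j$ are rationally independent. For a frequency $\omega$, define
$$c(t)=e^{-t}\cos\omega t,\qquad \ell(t,\xi)=a(t)^T\xi+\Gamma\sin\omega t,\qquad S(\xi)=\sum_{j\ge0}\frac{c(t_j)\,\ell(t_j,\xi)_+^{1/2}}{|\psi'(\tau_j)|}.$$
The term $j=0$ vanishes.

As $\Omega\to\infty$, we can pick distinct indices $j(1),\dots,j(N)\ge1$ with $t_{j(l)}\to s_l$, and then $|\psi'(\tau_{j(l)})|\to1$. Fix $\Omega$ so large that the modified inequality (5) survives replacing $s_l$ by $t_{j(l)}$ and dividing the $l$th term by $|\psi'(\tau_{j(l)})|$.

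The $j$th term of $S$ is at most $2\sqrt{2\Gamma}e^{-t_j}$ in absolute value, whatever $\omega$ is. So the tail beyond a large index $N'\ge\max_lj(l)$ is as small as we wish. By Kronecker's theorem, choose $\omega>2\Omega$ with $\omega t_{j(l)}$ close to $\theta_l$, and with $\omega t_j$ close to $-\pi/2$ for all other $1\le j\le N'$. These other terms then vanish, and we obtain $|\kappa S-h|<\varepsilon$ on $D$.

*Step 3: Windows.* Put
$$\varphi(t,\xi)=e^{-t}\left(\ell(t,\xi)-M\psi_\Omega(t)^2\right).$$
Then $\varphi(0,\xi)=0$. Also $\varphi(\cdot,\xi)$ is analytic and not identically zero, so it is nonzero almost everywhere.

Let $M\to\infty$. By Lemma 2.3 b), $\varphi(t,\xi)>0$ forces $t=t_j+v/\sqrt M$ for some $j$, with $|v|\le2\sqrt{2\Gamma}$. For such $t$,
$$e^t\varphi(t,\xi)=\ell(t_j,\xi)-\psi'(\tau_j)^2v^2+O(M^{-1/2}),$$
uniformly in $j$ and $\xi$. The part of $\{\varphi>0\}$ near $t_j$ therefore has measure
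$$M^{-1/2}\left(\frac{2\ell(t_j,\xi)_+^{1/2}}{|\psi'(\tau_j)|}+o(1)\right),$$
again uniformly. This includes $j=0$, because $\ell(0,\xi)=0$. Since $c$ and $c'$ decay exponentially, $\sqrt M\int_{\{\varphi>0\}}c\,dt\to2S$ uniformly on $D$.

Let $\bar c=\int_0^\infty c\,dt$ and $K=\kappa\sqrt M/4$. We can now fix $M$ so that
$$\Big|K\bar c+K\int_0^\infty c(t)\operatorname{sign}\varphi(t,\xi)\,dt-h(\xi)\Big|<\varepsilon\qquad\text{on }D. \tag{6}$$

*Step 4: The regulator.* By (4), $\varphi$ is a combination of exponentials with the $d+8$ distinct exponents
$$-1,\quad-1\pm2\mathrm i\Omega,\quad-1-\Omega\pm\mathrm i\Omega,\quad-1-2\Omega,\quad-1\pm\mathrm i\omega,\quad-1-\lambda_k.$$
Add $n-d-8$ further distinct negative numbers. Let $A$ be the block diagonal matrix with this spectrum, with blocks $(-\alpha)$ or $\left(\begin{smallmatrix}-\alpha&\nu\\-\nu&-\alpha\end{smallmatrix}\right)$. Take $C=I$, $Q=-(A+A^T)>0$, and $R=1$.

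Let $B\in\mathbb R^n$ have a nonzero component in every block. Then $(A,B)$ is controllable and $(A,B^T)$ is observable. The function $c_B(t)=B^Te^{At}B$ is the sum over the blocks of $e^{-\alpha t}\cos\nu t$, weighted by the squared norms of these components. Give the block of $-1\pm\mathrm i\omega$ the weight $K$. Make the other weights so small that $\int_0^\infty|c_B-Kc|\,dt<\varepsilon$.

By (3), along an optimal process $z=p+x$ satisfies $\dot z=-A^Tz+Bu$ and tends to $0$. Hence $z(t)=-\int_t^\infty e^{A^T(s-t)}Bu(s)\,ds$, and
$$B^Tp(t)=-B^Te^{At}x_0-\int_0^\infty c_B(|t-s|)u(s)\,ds. \tag{7}$$

By observability, for each $\Lambda>0$ there is a unique affine map $\iota$ with
$$B^Te^{At}\iota(\xi)=\Lambda\varphi(t,\xi)-K\bar ce^{-t}.$$
On the right, the coefficient of $e^{-(1+\lambda_k)t}$ is $\Lambda\xi_k$, and that of $e^{-t}\sin\omega t$ is $\Lambda\Gamma\neq0$. Also $\operatorname{dom}V=\mathbb R^n$, since $A$ is Hurwitz. So $\iota$ is a slice.

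Take $x_0=\iota(\xi)$ and let $\Lambda\to\infty$. The integral in (7) is bounded by $2\int|c_B|$. Thus $u(t)=\sigma(B^Tp(t))$ tends to $-\operatorname{sign}\varphi(t,\xi)$ for almost every $t$. Since $\varphi(0,\xi)=0$, formula (7) at $t=0$ and dominated convergence give
$$-B^T\nabla V(\iota(\xi))\to K\bar c+\int_0^\infty c_B(t)\operatorname{sign}\varphi(t,\xi)\,dt.$$
The same argument applies along sequences $\xi_\Lambda\to\xi$, so the convergence is uniform on $D$. Together with (6), this gives an error below $3\varepsilon$ for large $\Lambda$. ■

For the value function, the plant has to compute a maximum over the windows instead of a sum. The windows will be used in pairs, which lets each oscillator carry two coordinates of $\xi$.

*Theorem 3.2 (Closure of the Value Functions):* Let $n\ge d+13$ and $f:D\to\mathbb R$. The following are equivalent.

a) $f$ is a uniform limit on $D$ of functions $V\circ\iota$, where $V$ is the value function of a saturated $\mathcal{CLQR}$ with $n$ states and $\iota$ is a slice.

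b) $f$ is continuous and nonnegative, and $\sqrt f$ is convex.

In a), one may further require that $A$ be Hurwitz, the output scalar, and $Q=1$.

*Proof:* Lemma 2.2 shows that a) implies b). For the converse, $\sqrt f$ is a uniform limit of finite maxima of affine functions. So we may assume that
$$f=g^2,\qquad g=\max_{1\le l\le N}g_l\ge0,$$
with each $g_l$ affine. Fix $\varepsilon>0$. Transfer functions will act on signals by causal convolution.

*Step 1: Splitting the affine functions.* Put $m=\lceil d/2\rceil$, and regard $\xi$ as a vector $\zeta\in\mathbb C^m$ by pairing its coordinates. Every complex number of modulus at most $\alpha$ is the average of two numbers of modulus $\alpha$. Hence, for $\alpha$ large,
$$g_l=\tfrac12(g_l^++g_l^-),\qquad g_l^\pm(\xi)=\alpha\operatorname{Re}\sum_{k=1}^me^{\mathrm i\theta_{lk}^\pm}\zeta_k+g_l(0) \tag{8}$$
with suitable angles. Let $\delta_l=(g_l^+-g_l^-)/2$.

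*Step 2: A filter that computes the maximum.* For a large even integer $L$, set
$$T=\pi L^2,\qquad T_1=T+\pi(N+1)L,\qquad\mu=L^{3/4},\qquad\eta=1/L.$$
Let $j_l=L^2+lL$, $s_l^+=\tau_{j_l}$, and $s_l^-=\tau_{j_l+1}$. For $\theta>0$, define
$$E(s)=\frac{\theta^2}{(s+\theta)^2},\qquad G(s)=\frac{s(s^2+1)}{s^2+\mu s+1}E(s).$$
The function $G$ is stable and strictly proper, and $E$ has a nonnegative impulse response. On the imaginary axis,
$$|G(s)/s|\le1,\qquad|G(s)/(s^2+1)|\le1/\mu. \tag{9}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Put
$$w_\xi(t)=(g(\xi)+\eta)\min\{t/T,1\}+\sum_{l=1}^N\delta_l(\xi)\,\chi\Big(\frac{t-\pi j_l}L\Big)\cos t.$$
The terms of the sum have disjoint supports in $(T,T_1)$. We claim that for large $L$ the following hold for all $\theta>0$, $\xi\in D$, and $l$:
$$w_\xi(s_l^\pm)\ge g_l^\pm(\xi)+\eta/2, \tag{10}$$
$$\sqrt T\,\|Gw_\xi\|\le g(\xi)+\varepsilon, \tag{11}$$
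$$(Ew)(s_l^+)+(Ew)(s_l^-)\le2(1+\varepsilon)\sqrt T\,\|Gw\|\qquad\text{for all bounded }w. \tag{12}$$

Inequality (10) holds because $\cos s_l^\pm=\pm1$ up to an exponentially small error.

For (11), the first bound in (9) shows that the ramp in $w_\xi$ contributes at most $(g+\eta)/\sqrt T$ to $\|Gw_\xi\|$. Applying $d^2/dt^2+1$ to the sum gives a function of size $O(1/L)$ on a set of measure $O(L)$. By the second bound in (9), the sum contributes $O(\mu^{-1}L^{-1/2})=O(L^{-5/4})$, which is $o(T^{-1/2})$.

For (12), note that $E/G=1/s+\mu/(s^2+1)$. So $Ew$ is the convolution of $Gw$ with $1+\mu\sin t$. Since $s_l^--s_l^+-\pi$ is exponentially small, the two sines nearly cancel. The left side of (12) is thus the integral of $Gw$ against a function equal to $2+o(1)$ on $[0,s_l^+]$, to $O(\mu)$ on $[s_l^+,s_l^-]$, and to $0$ afterwards. Its squared norm is $(4+o(1))T$, because $\mu^2=o(T)$. The Cauchy–Schwarz inequality gives (12).

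Fix such an $L$, with $\eta<\varepsilon$ and $\mu>2$.

*Step 3: The obstacle.* We construct a function
$$\varphi(t,\xi)=e^{-\gamma t}\left(\ell(t,\xi)-M\psi(t)^2\right),\qquad \ell(t,\xi)=\alpha\operatorname{Re}\sum_{k=1}^me^{\mathrm i\omega_kt}\zeta_k+\Gamma\sin\omega_0t,$$
such that, for all $\xi\in D$ and all $l$,
$$|\varphi(s_l^\pm,\xi)-g_l^\pm(\xi)|\le\eta/4,\qquad\varphi(\cdot,\xi)\le w_\xi\ \text{ on }[0,\infty). \tag{13}$$

Let $\Gamma_0$ bound all $|w_\xi(t)|$. Take $\Gamma$ larger than all $|g_l(0)|$ and than $2\Gamma_0+\max_D\alpha\sum|\zeta_k|$. Then $|\ell|\le2\Gamma$. Choose $\gamma>0$ so that $e^{-\gamma T_1}\ge1/2$ and $(1-e^{-\gamma T_1})|g_l^\pm|\le\eta/8$ on $D$. Then choose $T_2>T_1$ with $2\Gamma e^{-\gamma T_2}\le\eta$.

Apply Kronecker's theorem to the zeros $\tau_j\le T_2$, once for each frequency. In view of (8), we get distinct $\omega_0,\dots,\omega_m>2$ with two properties:

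- $|\ell(s_l^\pm,\cdot)-g_l^\pm|\le\eta/8$ on $D$.
- At every other zero $\tau_j\le T_2$, the value $\sin\omega_0\tau_j$ is so close to $-1$ that $\ell(\tau_j,\cdot)<-2\Gamma_0$ on $D$.

The first part of (13) follows for every $M$. Moreover, $e^{-\gamma t}\ell(t,\xi)<w_\xi(t)$ at every zero of $\psi$ in $[0,T_2]$. At $s_l^\pm$ this follows from (10). At the other zeros up to $T_1$, the left side is below $-\Gamma_0$. Beyond $T_1$ it is negative, while $w_\xi\ge\eta$.

By compactness, a large $M$ gives $\varphi\le w_\xi$ on $[0,T_2]\times D$. For $t\ge T_2$ we have $\varphi\le\eta\le w_\xi$. This proves (13).

The function $\varphi$ is bounded and uniformly Lipschitz in $t$. We can therefore fix $\theta$ large and $\rho>0$ small so that, for all $\xi\in D$,
$$(E\varphi)(s_l^\pm,\xi)\ge g_l^\pm(\xi)-\varepsilon,\qquad0\le\rho\,(w_\xi-\varphi)\le1. \tag{14}$$

*Step 4: The optimal cost.* For $R>0$, let
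$$J(\xi)=\inf\left\{T\Big\|G\Big(\varphi(\cdot,\xi)+\frac{1-u}\rho\Big)\Big\|^2+\frac R2\|u\|^2\ :\ u\in L^2,\ |u|\le1\right\}.$$
For any such $u$, the function $w=\varphi+(1-u)/\rho$ satisfies $w\ge\varphi$, and hence $Ew\ge E\varphi$. Combining (8), (12), and (14), and maximizing over $l$, gives
$$\sqrt J\ge(g-\varepsilon)/(1+\varepsilon).$$

For an upper bound, put $u_\xi=1-\rho(w_\xi-\varphi)\in[0,1]$, and use the control $u(t)=\chi(t/S)u_\xi(t)$ with $S>2T_1$. Then
$$w=w_\xi+\rho^{-1}(1-\chi(t/S))u_\xi.$$
Beyond $T_1$, $u_\xi$ is a constant plus $\rho\varphi$. So the last term vanishes near $0$, and its derivative has norm $O(S^{-1/2})$, uniformly in $\xi$. By (9) and (11), $\sqrt T\|Gw\|\le g+2\varepsilon$ for large $S$. Since $\|u\|^2\le S$, we can then fix $R$ so small that
$$\frac{g-\varepsilon}{1+\varepsilon}\le\sqrt J\le g+3\varepsilon\qquad\text{on }D. \tag{15}$$

*Step 5: The regulator.* By (4), the Laplace transform $\hat\varphi(s,\xi)$ has a Hurwitz denominator of degree $2m+8$, independent of $\xi$. Since $G(0)=0$, the strictly proper functions
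$$-\frac{\sqrt{2T}}\rho G(s)\qquad\text{and}\qquad\sqrt{2T}\,G(s)\Big(\hat\varphi(s,\xi)+\frac1{\rho s}\Big) \tag{16}$$
have a common Hurwitz denominator of degree $2m+12\le n$. Multiply it by a power of $s+1$ to obtain a monic polynomial $\Delta$ of degree $n$.

Let $(A,C)$ be an observable single-output pair with characteristic polynomial $\Delta$. The map $x\mapsto C(sI-A)^{-1}x$ is a linear bijection from $\mathbb R^n$ onto the real strictly proper functions with denominator $\Delta$. Let $B_0$ and $\iota(\xi)$ be the preimages of the two functions in (16). With $Q=1$, the value of (1), (2) at $\iota(\xi)$ is $J(\xi)$.

At $-\gamma+\mathrm i\omega_k$, the residue of the second function in (16) is a nonzero multiple of $\zeta_k$ for $k\ge1$, and a nonzero constant for $k=0$. Hence $\iota$ is a slice.

It remains to secure controllability. The matrix $A$ is cyclic, so there are vectors $B$ arbitrarily close to $B_0$ with $(A,B)$ controllable. Since $A$ is Hurwitz, replacing $B_0$ by $B$ changes $\|y\|$ by $O(|B-B_0|)\|u\|$. As $R>0$ is fixed, the costs of all controls change by factors tending uniformly to $1$. So $V\circ\iota\to J$ uniformly on $D$ as $B\to B_0$. Since $\varepsilon$ in (15) was arbitrary, a) follows. ■

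We turn to general constraint sets, where approximation can be replaced by equality. The tool is a family of solvable problems, in the spirit of the scalar calculation in [1, Ex. 3.7].

*Lemma 3.3 (Cone Plus Ball):* Let $P,\rho>0$ be scalars, let $K\subset\mathbb R^n$ be a closed convex cone, and let $\mathbb B$ be the closed unit ball. Consider
$$\dot x=-x+u,\qquad C=I,\qquad Q=(P^2+2P)I,\qquad R=I,\qquad U=K+\rho\mathbb B.$$
Write $-x=z+r\nu$, where $z$ is the projection of $-x$ onto $K$, $r\ge0$, and $|\nu|=1$ (with $\nu=0$ if $r=0$). Then
$$V(x)=\frac P2|x|^2+\Phi(r),\qquad F(x)=-Px-(Pr-\rho)_+\nu,\qquad\text{where }\ \Phi(r)=\int_0^r\frac{(Ps-\rho)_+^2}{2(s+\rho)}\,ds.$$

*Proof:* Denote the proposed functions by $\tilde V$ and $\tilde F$. The function $\tilde V$ is $C^1$, with $\nabla\tilde V(x)=Px-\Phi'(r)\nu$. The function $\tilde F(x)=Pz+\min\{Pr,\rho\}\nu$ is continuous and takes values in $U$. Since $\nu^Tz=0$,
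$$\tfrac12x^TQx+\tfrac12|u|^2+\nabla\tilde V(x)^T(u-x)=\tfrac12|u+Px|^2-\Phi'(r)(\nu^Tu+r).$$
For $u\in U$ we have $\nu^Tu\le\rho$, and therefore $|u+Px|\ge(Pr-\rho)_+$. So the right side is nonnegative, and it vanishes at $u=\tilde F(x)$.

Integrating along feasible processes gives $V\ge\tilde V$. Integrating along the closed loop with feedback $\tilde F$ gives $V\le\tilde V$. Thus $V=\tilde V$ and $F=\tilde F$. ■

*Theorem 3.4 (Exact Characterization):* For $f:D\to\mathbb R$, the following are equivalent.

a) $f=V\circ\iota$ on $D$ for some $\mathcal{CLQR}$ and some slice.

b) $f$ is positive, $f$ has a Lipschitz gradient on $D$, and $\sqrt f$ is strongly convex.

Suppose b) holds and $h:D\to\mathbb R^m$ is Lipschitz, with $m\ge0$. Then a) can be achieved with the plant $\dot x=-x+u$ in $\mathbb R^{d+m+2}$, with $C=I$, with $Q$ and $R$ multiples of $I$, and with $U$ compact, in such a way that $m$ of the coordinates of $F\circ\iota$ equal $h$ on $D$.

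*Proof:* The facts quoted from [1] and Lemma 2.2 show that a) implies b). Assume b). We use Lemma 3.3 with $P$ large. Put
$$\Lambda=P^{-3/4},\qquad\lambda=2P^{-1/4},\qquad\iota(\xi)=-\Lambda(\xi,1,0,0)\in\mathbb R^d\times\mathbb R\times\mathbb R^m\times\mathbb R.$$
The function $f_P=f-\frac P2|\iota|^2=f-\frac12P^{-1/2}(1+|\xi|^2)$ tends to $f$ in the norm of $C^{1,1}(D)$.

For fixed $P$, as $\rho\to0$, $\Phi(r)$ tends to $P^2r^2/4$ with all derivatives, locally uniformly on $(0,\infty)$. The inverse functions converge in the same sense. We can therefore choose $\rho=\rho(P)\le1/P$ so that
$$g_P:=\tfrac P2\,\Phi^{-1}\circ f_P\to\sqrt f\quad\text{in }C^{1,1}(D)\text{ as }P\to\infty.$$
In particular, for some $c>0$, all large $P$, and all $\xi,\xi'\in D$,
$$g_P(\xi')+\nabla g_P(\xi')^T(\xi-\xi')\le g_P(\xi)-c|\xi-\xi'|^2. \tag{17}$$

Set $r=2g_P/P=\Lambda\lambda g_P$, so that $\Phi(r)=f_P$. Define
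$$\nu(\xi)=\Big(\lambda\nabla g_P(\xi),\ \ \lambda\big(g_P(\xi)-\xi^T\nabla g_P(\xi)\big),\ \ \frac{-\lambda h(\xi)}{2g_P(\xi)-\rho},\ \ \nu_*(\xi)\Big),$$
where $\nu_*>0$ makes $|\nu|=1$. The first three blocks have size and Lipschitz constant $O(\lambda)$. So for large $P$ the map $\nu$ is well defined, with Lipschitz constant $O(\lambda)$.

Let $z(\xi)=-\iota(\xi)-r(\xi)\nu(\xi)$. Then $\nu(\xi)^Tz(\xi)=0$. By (17), for large $P$,
$$\nu(\xi')^Tz(\xi)\le\Lambda\lambda\left(-c|\xi-\xi'|^2+\tfrac12g_P(\xi)|\nu(\xi)-\nu(\xi')|^2\right)\le0.$$
Thus $z(\xi)$ lies in the cone
$$K=\{z:\nu(\xi')^Tz\le0\text{ for all }\xi'\in D\},$$
and $\nu(\xi)$ is normal to $K$ at that point. Hence $z(\xi)$ is the projection of $-\iota(\xi)$ onto $K$. Lemma 3.3 gives $V\circ\iota=f$, and shows that the third block of $F\circ\iota$ is $\lambda h$.

Now divide $\iota$ and $U$ by $\lambda$, and multiply $Q$ and $R$ by $\lambda^2$. This preserves $V\circ\iota$ and turns the third block into $h$. Finally, the optimal controls from $\iota(D)$ are uniformly bounded, since their trajectories stay in a compact sublevel set of $V$. Intersecting $U$ with a large ball therefore changes neither $V$ nor $F$ on $\iota(D)$. ■

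## IV. Computation

Without constraints, the Riccati equation makes $V$ a semialgebraic function of the data and the state. With constraints, one may hope for a formula that is at least accurate up to a constant factor. Theorem 3.2 rules this out.

The argument covers all functions definable in an o-minimal expansion of the real field. These include semialgebraic functions, and functions built from them with real exponentials and logarithms [15]. We use only uniform finiteness [16, Ch. 3]: in a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

*Corollary 4.1 (No Approximate Formula):* Let $n\ge14$ and $c\ge1$. No definable function $\hat V(A,B,C,R,x)$ satisfies
$$V(x)/c\le\hat V(A,B,C,R,x)\le cV(x)$$
for all $x\in\mathbb R^n$ and all saturated single-output problems with $n$ states, $A$ Hurwitz, and $Q=1$.

*Proof:* Suppose that $\hat V$ exists. The sets
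$$\{\xi>0:\hat V(A,B,C,R,x_0+\xi x_1)<\xi^4\} \tag{18}$$
form a definable family. So each has at most $N$ components, for some $N\ge1$.

Choose $\kappa>0$ with $c\kappa^2<1$, and then $\theta\in(0,1/2)$ with $\kappa^2>16c\theta^2$. On $D=[\theta^N,1]$, let $g$ be the piecewise affine interpolant of $\kappa\xi^2$ at the nodes $\theta^j$, $0\le j\le N$. It is positive and convex. At the nodes, $cg^2<\xi^4$. At the intermediate points $\xi=2\theta^{j+1}$, $0\le j<N$, we have
$$g\ge\kappa\theta^{2j+1}=\frac{\kappa\xi^2}{4\theta},$$
and so $g^2/c>\xi^4$.

By Theorem 3.2 with $d=1$, some $V\circ\iota$ satisfies these finitely many strict inequalities in place of $g^2$. The corresponding set (18) has at least $N+1$ components, a contradiction. ■

The corollary concerns formulas of fixed size. It does not exclude procedures whose length grows with the data, such as the backward integration of the Hamiltonian system in [1, Sec. IV].

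## V. Examples

*Example 5.1 (Prescribed Saturation Regions):* Let $D_+$ and $D_-$ be any disjoint compact subsets of the unit square $D$. Choose a continuous $h$ equal to $\pm2$ on $D_\pm$, and apply Theorem 3.1 with $\varepsilon=1$. After a change of coordinates, we obtain a stable plant with ten states and one input in $[-1,1]$ whose optimal feedback satisfies
$$F(\xi_1,\xi_2,1,0,\dots,0)=\pm1\qquad\text{for all }\xi\in D_\pm.$$
Thus, in a fixed plane of $\mathbb R^{10}$, the two saturation regions can separate any two disjoint compact sets.

*Example 5.2 (Prescribed Second Derivative):* Let $a:[0,1]\to[1,2]$ be measurable, and put $g(\xi)=1+\int_0^\xi(\xi-s)a(s)\,ds$. Theorem 3.4 with $d=1$ and $m=0$ gives a regulator with three states and a compact constraint set for which $V\circ\iota=g^2$ on $[0,1]$. Along this segment, the second derivative of $\sqrt V$ equals $a$ almost everywhere. So for general constraint sets, the boundedness of second derivatives given by [1, Th. 3.9] is all the regularity that holds along segments.
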